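\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\vep}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Two product measures show that EES is slow]
{Two product measures show that equi-energy sampling is slow on the
mean-field Potts model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equi-energy sampling (EES) supplements the Metropolis algorithm with jumps
between states of similar energy. Ebbers and L\"owe showed that it still mixes
exponentially slowly on the mean-field Potts model with three colors for
$4\log 2<\beta<3$, even if its record of visited states is complete. We give a
short and elementary proof. A multiple of the Gibbs measure dominates two
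explicit product measures pointwise, and it gives exponentially small mass to
an energy shell between them. Chains started from these two measures therefore
stay apart for an exponentially long time. The proof needs no estimate of the
partition function and no knowledge of the phase diagram, and it includes the
critical temperature.
\end{abstract}

\subjclass[2010]{60J10, 60K35, 82B20}
\keywords{Equi-energy sampling, mean-field Potts model, Metropolis algorithm,
torpid mixing}

\maketitle

\section{Introduction}
Many problems in statistics and physics call for a sample from a distribution
$\pi$ on a finite set that is far too large to be listed. The Markov chain
Monte Carlo approach is to run a chain with invariant distribution $\pi$ and to
output its state after a while. Such a chain is easy to construct, and the real
question is how long it has to run. One speaks of rapid mixing if a time
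polynomial in the system size suffices, and of slow or torpid mixing if an
exponential time is needed.

The Metropolis chain is typically slow when $\pi$ has several modes.
Equi-energy sampling (EES) was designed by \cite{KZW} as a remedy, and
\cite{HuaKou} asked how fast it converges. For the mean-field Potts model
slightly below its critical temperature, \cite{EL} showed that it is slow.
Their proof, the only one we know of for the sampler with a complete record,
goes through the free energy of the model. It uses Stirling's formula, the
description of the local maxima by \cite{GJ}, and a second order expansion at
the disordered state. The limit theorem for the order parameter shows that a
ball around this state has probability less than $1/2$. A system of nested
balls controls the jumps, and the conductance bound of \cite{SJ} concludes.

We keep their observation that one step of EES hardly changes the energy, and
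replace the rest by a pointwise comparison of measures. Two product measures,
one disordered and one ordered, lie below the same multiple $w$ of the Gibbs
measure (Lemma \ref{below}). As $w$ is invariant, the law of a chain started
from either of them stays below $w$ forever. By Jensen's inequality, an energy
shell between the two has exponentially small $w$-mass (Lemma \ref{shell}), so
neither chain crosses it. We never have to find out which phase carries the
Gibbs measure, and the only limit theorem we use is the weak law of large
numbers.

Sections 2 and 3 introduce the model and the sampler. Section 4 contains the
theorem and its complete proof. Like \cite{EL}, we use there that the jumps are
reversible for the Gibbs measure. Their formula for the jumps, if read
literally, does not have this property. In Section 5 we show that the theorem
holds for that reading too.

\section{The mean-field Potts model}
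Let $\Omega=\{1,2,3\}^N$, where $N$ is any positive integer. For
$\sigma\in\Omega$ let $n_i=n_i(\sigma)$ be the number of sites with color $i$,
and let $m=m(\sigma)=(n_1,n_2,n_3)/N$. The energy and the Gibbs measure at
inverse temperature $\beta$ are
$$
H(\sigma)=\frac1{2N}\sum_{k,l=1}^N \mathbf 1_{\{\sigma_k=\sigma_l\}}
=\frac N2|m|^2,
\qquad
\pi_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta}.
$$
Here $|\cdot|$ is the Euclidean norm and $Z_\beta$ is the normalizing constant.

The model has a first order phase transition at $\beta_c=4\log 2$, see
\cite{EllisWang}. At $\beta_c$ the vector $m$ concentrates near the points
$$
a=\left(\tfrac13,\tfrac13,\tfrac13\right),\qquad
b=\left(\tfrac23,\tfrac16,\tfrac16\right)
$$
and the permutations of $b$. This explains our choice of $a$ and $b$, but it is
not used below. All we need are the identities
\begin{equation}\label{V}
V:=H-\frac N6=\frac N2|m-a|^2=\frac N2|m-b|^2+\frac{2n_1-N}4 .
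\end{equation}
They follow by expanding the squares, since $m\cdot a=|a|^2=\frac13$,
$m\cdot b=\frac16+\frac{m_1}2$ and $|b|^2=\frac12$.

\section{Equi-energy sampling}
Several algorithms try to accelerate the Metropolis chain with the help of
higher temperatures. The swapping algorithm is rapidly mixing on the
Curie--Weiss model by \cite{MZ}. On the mean-field Potts model, swapping and
simulated tempering are slow, see \cite{BR} and \cite{WSH}, although
\cite{Rudzis} recently obtained a polynomial relaxation time by changing the
interpolating measures. The obstacle in the Potts model is the barrier between
the disordered and the ordered states, which is also the barrier we use. It was
exploited by \cite{GJ} for the Swendsen--Wang process and by \cite{Cuff} for
the Glauber dynamics. \cite{BGZ} determine, within a family of product
measures, the initial distributions from which the Glauber dynamics converges
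rapidly.

For EES, \cite{SW} obtained lower bounds from hitting times, also on the
mean-field Potts model. They consider a sampler that has to discover the modes
by itself. The theorem of \cite{EL} says that EES is slow even after it has
seen every state. We now describe their version of the algorithm.

The Metropolis chain $T_\beta$ proposes each of the $2N$ recolorings of a
single site with probability $\frac1{4N}$. It accepts a proposed move from
$\sigma$ to $\tau$ with probability $\min\{1,e^{\beta(H(\tau)-H(\sigma))}\}$,
and in all other cases it stays at $\sigma$. Changing one site from color $i$
to color $j$ changes the energy by
\begin{equation}\label{increment}
m_j-m_i+\frac1N\in[-1,1].
\end{equation}

Fix $d>0$, let $M=dN$, and choose $0=\beta_0<\dots<\beta_M=\beta$. Divide the
range of $H$, which lies in $[\frac N6,\frac N2]$, into $M$ intervals of equal
length. Their preimages in $\Omega$ are the energy bands. EES runs one chain at
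each level $\beta_i$ and keeps a record of the states it has visited. In an
equi-energy jump at level $i\ge1$, the chain in state $\sigma$ is offered a
state $\tau$ in the band of $\sigma$ from the record of level $i-1$. It moves
there with probability
\begin{equation}\label{accept}
\min\left\{1,
\frac{\pi_{\beta_i}(\tau)\,\pi_{\beta_{i-1}}(\sigma)}
     {\pi_{\beta_i}(\sigma)\,\pi_{\beta_{i-1}}(\tau)}\right\}
\end{equation}
and otherwise stays at $\sigma$.

We assume throughout that the record is complete, that is, every state has been
seen at every level. This situation, called $M_0$ in \cite{EL}, is absorbing,
and the jump at level $i$ is then a fixed kernel $Q_i$ on $\Omega$. Put
$Q_0=I$. Let $\mathcal Q_i$ and $\mathcal T_i$ be the kernels on $\Omega^{M+1}$
that update coordinate $i$ by $Q_i$ and $T_{\beta_i}$, respectively, and fix
the other coordinates. One step of EES is
$$
\mathcal R=\frac1{(M+1)^3}\sum_{j,k,l=0}^M\mathcal Q_j\mathcal T_k\mathcal Q_l .
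$$

Both the convergence theorem and the slow mixing proof in \cite{EL} rest on the
following property, which makes $\mathcal R$ reversible for
$\prod_i\pi_{\beta_i}$:
\begin{equation}\label{rev}
Q_i\text{ is reversible with respect to }\pi_{\beta_i}\text{ for every }i.
\end{equation}
It holds for \emph{weighted proposals}, where $\tau$ is drawn from
$\pi_{\beta_{i-1}}$ conditioned on the band, because \eqref{accept} is then the
Metropolis--Hastings rule for $\pi_{\beta_i}$. This is the limiting form of the
jump of \cite{KZW}, whose record counts states with multiplicity. Formula (3.4)
in the arXiv version of \cite{EL} instead has \emph{uniform proposals} from the
band. For these, \eqref{accept} is the Metropolis--Hastings rule for
$\pi_{\beta_i-\beta_{i-1}}$, and \eqref{rev} fails in general. Section 4 treats
all jumps that stay in their band and satisfy \eqref{rev}. Section 5 treats
uniform proposals.

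In either case the last coordinate, which is the output of the algorithm, is a
Markov chain in its own right. We call its kernel $P$. In one step it makes at
most one Metropolis move and at most two jumps, and a jump changes the energy
by at most $\frac1{3d}$. Hence
\begin{equation}\label{step}
P(\sigma,\tau)>0\quad\Longrightarrow\quad
|V(\tau)-V(\sigma)|\le L:=1+\frac2{3d}.
\end{equation}
We measure convergence by
$$
\Delta(t)=\max_{\sigma\in\Omega}\|P^t(\sigma,\cdot)-\pi_\beta\|_{TV}.
$$
Passing to a marginal does not increase the total variation distance. So a
lower bound on $\Delta(t)$ is also one for the whole sampler, whether or not
the record is counted as part of its state.

\section{Torpid mixing of EES near the critical temperature}
The following is Theorem 4.1 of \cite{EL}, with the endpoint $\beta=\beta_c$
added.

\begin{theorem}\label{main}
Let $4\log2\le\beta<3$. Then EES with a complete record and jumps satisfying
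\eqref{rev} is slowly mixing on the mean-field Potts model with three colors.
More precisely, there is $c=c(\beta)>0$ such that
$$
\min_{t\le e^{cN}}\Delta(t)\ge\frac12-o(1)\qquad\text{as }N\to\infty,
$$
and the spectral gap of $\mathcal R$ is at most $e^{-cN}$ for large $N$.
\end{theorem}

The proof compares three measures on $\Omega$:
$$
\mu(\sigma)=3^{-N},\qquad
\nu(\sigma)=3^{-N}2^{2n_1-N},\qquad
w(\sigma)=3^{-N}e^{\beta V(\sigma)} .
$$
Under $\mu$ and $\nu$ the sites are colored independently, with distribution
$a$ and $b$, respectively. The measure $w$ is a multiple of $\pi_\beta$. Each
of the two bounds on $\beta$ gives one lemma. The first is the familiar
mean-field device of bounding a square by a tangent, used here state by state.

\begin{lemma}\label{below}
If $\beta\ge4\log2$, then $\mu\le w$ and $\nu\le w$.
\end{lemma}

\begin{proof}
By \eqref{V} we have $4V\ge\max\{0,2n_1-N\}$, and therefore
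$e^{\beta V}\ge2^{4V}\ge\max\{1,2^{2n_1-N}\}$.
\end{proof}

As $\beta<3$, we can fix $\gamma\in(\beta,3)$. Put $\lambda=\gamma-\beta$ and
$r=\frac14(\frac1\gamma-\frac13)^2$, so that $0<r<\frac1{12}$. Define
$$
A=\{V\le rN\},\qquad B=\{rN<V\le2rN\}.
$$
The second lemma shows that the shell $B$ is light. Its last step is the usual
counting argument of the method of types, see \cite[Section 11.1]{CT}.

\begin{lemma}\label{shell}
We have $\sum_{\sigma\in A\cup B}w(\sigma)e^{\lambda V(\sigma)}\le(N+1)^2$. In
particular,
$$
w(B)\le(N+1)^2e^{-\lambda rN}.
$$
\end{lemma}

\begin{proof}
On $A\cup B$ we have $|m-a|\le\frac1\gamma-\frac13$, so every $m_i$ lies in
$[0,\frac1\gamma]$. On this interval $\phi(x)=x\log x-\frac\gamma2x^2$ is
convex. Jensen's inequality gives
$\sum_i\phi(m_i)\ge3\phi(\frac13)=-\log3-\frac\gamma6$. Multiplying by $N$ and
exponentiating, we get
$$
w(\sigma)e^{\lambda V(\sigma)}=3^{-N}e^{\gamma V(\sigma)}
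\le m_1^{n_1}m_2^{n_2}m_3^{n_3}\qquad(0^0=1).
$$
On a set $\{m=p\}$, the right side is the probability of $\sigma$ when the
sites are colored independently with distribution $p$. Its sum over this set is
thus at most $1$. Finally, $m$ takes at most $(N+1)^2$ values.
\end{proof}

It remains to take a union bound over time. This way of turning a set of small
invariant mass into a long hitting time is classical, see e.g.\ \cite{BWZ} or
\cite[Proposition 4.4]{BMNW}, where the chain starts from the invariant
distribution conditioned on a set.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $0<c<\lambda r$ and let $N\ge L/r$. By \eqref{rev} we have $wP=w$, so
Lemma \ref{below} yields
$$
\mu P^s\le w\quad\text{and}\quad\nu P^s\le w\qquad\text{for all }s\ge0 .
$$
Started from $\mu$ or from $\nu$, the chain therefore visits $B$ by time $t$
with probability at most $(t+1)w(B)$. By \eqref{step} it can neither enter nor
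leave $A$ without visiting $B$. Hence
$$
\mu P^t(A)-\nu P^t(A)\ \ge\ \mu(A)-\nu(A)-2(t+1)w(B).
$$
By the law of large numbers, $V/N$ converges in probability to $0$ under $\mu$
and to $\frac12|b-a|^2=\frac1{12}$ under $\nu$. Thus $\mu(A)\to1$ and
$\nu(A)\to0$. By Lemma \ref{shell}, the right side tends to $1$ uniformly in
$t\le e^{cN}$. Whatever the value of $\pi_\beta(A)$, one of $\mu P^t(A)$ and
$\nu P^t(A)$ differs from it by at least $\frac12-o(1)$. Both are averages of
the numbers $P^t(\sigma,A)$, so $\Delta(t)\ge\frac12-o(1)$.

The spectral gap is at most the Dirichlet form of any nonconstant function
divided by its variance. Take the indicator that the last coordinate lies in
$A$. Its Dirichlet form is the stationary probability of a step from $A$ to
$A^c$, and such a step ends in $B$. So the gap is at most
$$
\frac{\pi_\beta(B)}{\pi_\beta(A)\pi_\beta(A^c)}
=\frac{w(B)}{w(A)}+\frac{w(B)}{w(A^c)}
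\le\frac{w(B)}{\mu(A)}+\frac{w(B)}{\nu(A^c)}=(2+o(1))\,w(B),
$$
which is less than $e^{-cN}$ for large $N$.
\end{proof}

\begin{remark}
The same proof works for $q\ge3$ colors. Replace $3^{-N}$ by $q^{-N}$, let $a$
be the uniform vector, and let
$b=(\frac{q-1}q,\frac1{q(q-1)},\dots,\frac1{q(q-1)})$. Then
$\nu(\sigma)=q^{-N}(q-1)^{2n_1-N}$ and
$$
V:=\frac N2|m-a|^2=\frac N2|m-b|^2+\frac{q-2}{2(q-1)}(2n_1-N).
$$
So Lemma \ref{below} holds for
$\beta\ge\beta_c(q)=\frac{2(q-1)}{q-2}\log(q-1)$, which is the critical inverse
temperature. Lemma \ref{shell} holds, with the factor $(N+1)^{q-1}$, for
$\beta<\gamma<q$ and $0<r\le\frac14(\frac1\gamma-\frac1q)^2$. Choosing also
$r<\frac12|b-a|^2$, we obtain the theorem for $\beta_c(q)\le\beta<q$.
\end{remark}

\section{Torpid mixing with uniform proposals}
Nothing in this section is needed for Theorem \ref{main}. Its purpose is to
cover uniform proposals, where \eqref{rev} fails and neither the conductance
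argument of \cite{EL} nor the proof above applies as it stands. We keep the
notation of Section 4.

\begin{theorem}\label{uniform}
Let $4\log2<\beta<3$, and consider EES with a complete record and with uniform
or weighted proposals. There is $c=c(\beta)>0$ such that
$$
\min_{t\le e^{cN}}\|\mu P^t-\pi_\beta\|_{TV}\to1\qquad\text{as }N\to\infty .
$$
In particular $\min_{t\le e^{cN}}\Delta(t)\to1$.
\end{theorem}

The idea is that uniform proposals err in favor of low energies. Paths on which
the jumps gain energy are therefore still controlled by $w$. On the other paths
the Metropolis moves have to do the climbing, and an exponential drift bound in
the style of \cite{Hajek} shows that this is unlikely. Put
$$
\vep=\frac{\lambda r}{24},\qquad C=\{\vep N<V\le rN\}.
$$
Note that $\lambda<1$, so that $2\vep<r$.

\begin{lemma}\label{drift}
For large $N$ and all $\sigma\in C$,
$$
\sum_\tau T_\beta(\sigma,\tau)e^{\lambda(V(\tau)-V(\sigma))}\le1 .
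$$
\end{lemma}

\begin{proof}
The function $g(x)=\min\{1,e^{\beta x}\}(e^{\lambda x}-1)$ is Lipschitz on
bounded intervals. By \eqref{increment}, the sum equals
$1+\frac14F(m)+O(\frac1N)$ uniformly in $\sigma$, where
$F(p)=\sum_{i\ne j}p_i\,g(p_j-p_i)$. Let $p$ be a probability vector with
$2\vep\le|p-a|^2\le2r$. Its entries are at most $\frac1\gamma$ and not all
equal. A pair of equal entries contributes $0$ to $F(p)$. A pair with
$x=p_i-p_j>0$ contributes
$$
p_j\,g(x)+p_i\,g(-x)=(e^{\lambda x}-1)(p_j-p_ie^{-\gamma x})<0,
$$
because $p_ie^{-\gamma x}>p_i-\gamma p_ix\ge p_j$. By compactness, $F$ is
bounded above by a negative constant on the set of these $p$, and the claim
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Lemma \ref{below} at $\beta_c$ gives $w\ge e^{(\beta-\beta_c)V}\nu$. By
\eqref{V}, the mean of $V$ under $\nu$ is at least $\frac N{12}$. Thus
$w(\Omega)\ge e^{(\beta-\beta_c)N/12}$ by Jensen's inequality, whereas
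$w(A)\le(N+1)^2$ by Lemma \ref{shell}. Hence $\pi_\beta(A)\to0$. It suffices to
show that the chain started from $\mu$ stays in $A$ up to time $e^{cN}$ with
probability tending to $1$.

Let $N\ge L/\vep$, and condition on the indices $j,k,l$ drawn in the first $t$
steps of $\mathcal R$. The last coordinate then undergoes a fixed sequence of
at most $3t$ moves, each with kernel $T_\beta$ or $Q_M$. Let $Y_0,Y_1,\dots$ be
its successive states. With probability $1-o(1)$ we have $V(Y_0)\le\vep N$. If
this holds and the chain leaves $A$, consider its last passage through $C$
before the first exit. It shows that for some $1\le s<u\le3t$ the event
$$
E_{s,u}=\{V(Y_s)\le2\vep N,\ \ Y_s,\dots,Y_{u-1}\in C,\ \ Y_u\in B\}
$$
occurs. Fix $s$ and $u$ and write $V(Y_u)-V(Y_s)=J+K$, where $J$ is the sum of
the increments due to jumps and $K$ is the sum of those due to Metropolis
moves.

On $E_{s,u}\cap\{J<0\}$ we have $K>(r-2\vep)N$. Applying Lemma \ref{drift} to
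one move after another gives $\EE[e^{\lambda K};\,Y_s,\dots,Y_{u-1}\in C]\le1$.
Therefore
\begin{equation}\label{case1}
\PP(E_{s,u},\,J<0)\le e^{-\lambda(r-2\vep)N}\le e^{-\lambda rN/2}.
\end{equation}

For $J\ge0$ we reweight paths as in the fluctuation relations of
\cite{Crooks}. The kernel $Q_M$ is reversible for $\pi_{\beta-\alpha}$, where
$\alpha=\beta_{M-1}\ge0$ for uniform proposals and $\alpha=0$ for weighted
ones. Equivalently,
$$
w(\sigma)\,Q_M(\sigma,\tau)\,e^{\alpha(V(\tau)-V(\sigma))}
=w(\tau)\,Q_M(\tau,\sigma).
$$
Summing over $\sigma$, we see that $w$ is invariant under the matrix with
entries $Q_M(\sigma,\tau)e^{\alpha(V(\tau)-V(\sigma))}$. It is also invariant
under $T_\beta$. Multiplying these matrices gives
$$
\sum_\sigma w(\sigma)\,\EE[e^{\alpha J};\,Y_u\in B\mid Y_s=\sigma]=w(B).
$$
The expectation depends on $\sigma$ only through $p=m(\sigma)$, because $V$ and
both kernels are invariant under permutations of the sites. Using $w\ge\mu$ we
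obtain
$$
\PP(J\ge0,\,Y_u\in B\mid Y_s=\sigma)\le\frac{w(B)}{\mu(m=p)} .
$$
The standard lower bound for the probability of a type,
\cite[Theorem 11.1.4]{CT}, states that for every value $p$ of $m$,
$$
\mu(m=p)\ge(N+1)^{-3}\exp\Big(-N\sum_ip_i\log(3p_i)\Big).
$$
From $\log x\le x-1$ we get
$N\sum_ip_i\log(3p_i)\le N(3|p|^2-1)=6V(\sigma)$. If $V(\sigma)\le2\vep N$,
this is at most $\lambda rN/2$. Together with Lemma \ref{shell} this yields
\begin{equation}\label{case2}
\PP(E_{s,u},\,J\ge0)\le(N+1)^5e^{-\lambda rN/2}.
\end{equation}

The bounds \eqref{case1} and \eqref{case2} do not depend on the indices on
which we conditioned. Summing over the at most $9t^2$ pairs $(s,u)$, we find
$$
\mu P^t(A^c)\le\mu(V>\vep N)+18\,t^2(N+1)^5e^{-\lambda rN/2}.
$$
The theorem follows with any $0<c<\lambda r/4$.
\end{proof}

\end{document}
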